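\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\RD}{\mathrm{RD}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\newcommand{\Proof}{\textit{Proof}. }
\newcommand{\QED}{\hfill$\square$\medskip}

\begin{document}

\title{A one-dimensional criterion for stable duality of the robust sum of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
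This paper determines when, for every linear perturbation of a nonnegative robust sum of convex functions, minimization can be interchanged with maximization over the subsums. Under a transversality condition, the interchange is valid on an arbitrary locally convex space if and only if it is valid on each segment, and this happens exactly when the slopes of the functions vanishing at a point satisfy Kakeya's inequality for the subsums of a series. All differentiable families are transversal, and so are large classes of nonsmooth ones, including subaffine families. Without transversality, even duality on all hyperplanes is not enough. The results are applied to characterize the convexity of the closed qualifying set of Dinh, Goberna and Volle, and the absence of duality gap for inconsistent convex inequality systems.
\end{abstract}

\noindent\textbf{Keywords} Robust sum $\cdot$ Stable duality $\cdot$ Minimax theorem $\cdot$ Subsums of series $\cdot$ Inconsistent convex inequality systems

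\section{Introduction}

Dinh, Goberna and Volle \cite{DGV1} defined the \textit{robust sum} of a family $(f_i)_{i\in I}$ of proper functions on a locally convex Hausdorff space $X$ by
\[
f(x):=\sup_{J\in\mathcal F(I)}\sum_{j\in J}f_j(x),
\]
where $\mathcal F(I)$ consists of the nonempty finite subsets of $I$. Each $x^*\in X^*$ gives rise to a perturbed problem and to its optimistic dual,
\[
(\RP_{x^*})\qquad \inf\{f(x)-\langle x^*,x\rangle : x\in X\},
\]
\[
(\RD_{x^*})\qquad \sup\Big\{-\sum_{j\in J}f_j^*(x_j^*) : J\in\mathcal F(I),\ \sum_{j\in J}x_j^*=x^*\Big\},
\]
whose optimal solutions they studied in \cite{DGV2}. For closed convex data with $f$ proper, their theory rests on the \textit{qualifying set}
\[
\A:=\bigcup_{J\in\mathcal F(I)}\sum_{j\in J}\epi f_j^* .
\]
Indeed, $\inf(\RP_{x^*})=\max(\RD_{x^*})$ for all $x^*$ if and only if $\A$ is $w^*$-closed and convex \cite[Theorem 6.1]{DGV1}.

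Closedness is a familiar kind of requirement, and it can be dropped if small perturbations of $x^*$ are allowed. Convexity is a different matter. The dual problem must either take or leave each function, so it is a $0$--$1$ program, and convexity says that this program has no integrality gap. The primal attainment theorem, the subdifferential formula and the $\ell_1$ duality theorem of \cite{DGV2} all depend on some form of this property. The sufficient condition given there is that all the $f_i$ be nonnegative \cite[Example 2.1]{DGV2}, in which case $f$ is the ordinary infinite sum. This leaves open the case of functions that change sign, which is the one arising from inequality systems.

In this paper we show that the question is one-dimensional. Suppose, for the moment, that the $f_i$ are differentiable and that $f$ is finite and nonnegative. We prove that the $w^*$-closure $\overline\A$ is convex if and only if there is no duality gap on any segment of $X$, and that this amounts to the following condition. Whenever $f_i(x)=0$ and $\nabla f_i(x)\ne0$,
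\begin{equation}\label{tang}
\sum\big\{|\theta_j| : f_j(x)=0,\ \nabla f_j(x)=\theta_j\nabla f_i(x),\ |\theta_j|<1\big\}\ \ge\ 1,
\end{equation}
the sum being taken over the indices $j$. Our main result, Theorem \ref{main}, requires neither differentiability nor finiteness of $f$. It only asks that the functions which change sign at a point have nonzero derivatives along one common line. An example in each dimension $n\ge2$ shows that this hypothesis cannot be omitted. We always consider all perturbations $x^*$ together; for a single $x^*$ the question contains the subset sum problem.

The closest antecedents belong to measure theory. Kakeya \cite{Kak} determined when the subsums of a numerical series fill an interval. Dvoretzky \cite{Dvo} and Gouweleeuw \cite{Gou} characterized the finite $\R^n$-valued measures with convex range; see also \cite{Bia} and \cite{MR}, the latter of which discusses unbounded and infinite-dimensional measures as well. Their theorem covers absolutely summable families of linear functions on $\R^n$, and we claim no novelty for that case. There, the sets being added are pairs $\{0,a_i\}$, which can be sorted by direction. Here they are the sets $\{0\}\cup\partial f_i(x)$, which vary with $x$ and may have gaps in many directions at once. The reduction to segments in this situation is the main novelty of the paper. Two recent lines of work address different questions: \cite{Mey} studies when a compact set becomes convex after adding a dilate of a convex set, and \cite{HKL1,HKL2} treat upper sums, in which every function is eventually included.

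Section 2 fixes the notation and collects some tools. Section 3 proves the main theorem, and Section 4 derives from it the characterization of the convexity of $\overline\A$. Section 5 treats subaffine functions and contains the counterexample. Section 6 gives the consequences for inconsistent systems.

\section{Preliminaries}

As in \cite{DGV2}, $\Gamma(X)$ is the set of proper closed convex functions on $X$, $\sigma_A$ is the support function of $A$, and $X^*$ carries the $w^*$-topology. We write $[g<0]$ and $[g=0]$ for level sets, and $g'(x;d)$ for the one-sided directional derivative. Affine functions are understood to be continuous. A \textit{polytope} is the convex hull of a nonempty finite set.

Throughout the paper $(f_i)_{i\in I}\subset\Gamma(X)$, the set $D:=\dom f$ is nonempty, and
\[
\sup_{i\in I}f_i(x)\ge0,\quad\forall x\in X .
\]
The last condition holds if the system $\{f_i(x)\le0,\ i\in I\}$ is inconsistent, or if the family contains the null function. It gives $f=\sum_{i\in I}f_i^+$ \cite[Lemma 2.5]{DGV1}.

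For any $J\subset I$, finite or not, the sum $f_J:=\sum_{j\in J}f_j$ is well defined on $D$, with values in $[-\infty,+\infty[$, and $f_J\le f$. We put $f_\emptyset:=0$. If $B\subset D$ is a polytope with vertices $v_1,\dots,v_m$, then
\begin{equation}\label{summ}
\sum_{i\in I}\max_Bf_i^+\le f(v_1)+\dots+f(v_m)<+\infty,
\end{equation}
and, for each finite $F\subset I$,
\begin{equation}\label{trunc}
f_{J\cap F}\ge f_J-\sum_{i\notin F}\max_Bf_i^+\quad\text{on }B.
\end{equation}

We say that there is \textit{no gap on} a convex set $B$ meeting $D$ if
\[
\inf_B(f-x^*)=\sup_{J\text{ finite}}\ \inf_B(f_J-x^*),\quad\forall x^*\in X^*,
\]
where $J=\emptyset$ is allowed. Equivalently, for each affine $\ell$ with $\ell\le f$ on $B$ and each $\eps>0$, there is a finite $J$ such that $f_J\ge\ell-\eps$ on $B$.

We regard the subsets of $I$ as points of the compact space $\{0,1\}^I$.

\begin{lemma}\label{fatou}
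Let $J_\alpha\to J$ be a convergent net of subsets of $I$. Let $u_{i,\alpha}\to u_i$ in $\R$ for each $i$, with $u_{i,\alpha}\le M_i$, $M_i\ge0$ and $\sum_iM_i<+\infty$. Then $\limsup_\alpha\sum_{i\in J_\alpha}u_{i,\alpha}\le\sum_{i\in J}u_i$.
\end{lemma}

\Proof For each finite $F$ the upper limit is at most $\sum_{i\in J\cap F}u_i+\sum_{i\notin F}M_i$. Let $F$ increase to $I$.\QED

\begin{lemma}\label{sep}
Let $g\in\Gamma(X)$, let $C$ be a compact convex set meeting $\dom g$, and let $\ell$ be affine with $\ell\le g$ on $C$. For each $\eps>0$ there is an affine $m$ such that $m\le g$ on $X$ and $m\ge\ell-\eps$ on $C$.
\end{lemma}

\Proof Separate strictly $\epi g$ from the graph of $\ell-\eps$ over $C$. The hyperplane is not vertical, because $C$ meets $\dom g$.\QED

\begin{lemma}\label{basic}
$(a)$ There is no gap on a polytope $B\subset D$ if and only if, for each affine $\ell$ with $\ell\le f$ on $B$, some $J\subset I$ satisfies $\ell\le f_J$ on $B$.\newline
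$(b)$ If there is no gap on $B$, there is no gap on any polytope contained in $B$ that meets $D$.\newline
$(c)$ Let $C$ be a nonempty finite-dimensional compact convex set with $\ri C\subset D$. If there is no gap on any polytope contained in $\ri C$, there is no gap on $C$.
\end{lemma}

\Proof $(a)$ If $f_{J_k}\ge\ell-1/k$ on $B$, any cluster point $J$ of $(J_k)$ satisfies $f_J\ge\ell$ on $B$, by Lemma \ref{fatou}. The converse follows from \eqref{summ} and \eqref{trunc}.

$(b)$ Apply Lemma \ref{sep} to $g=f$.

$(c)$ Let $\ell\le f$ on $C$, $x_0\in\ri C$ and $\delta\in\,]0,1[$. The compact set $(1-\delta)C+\delta x_0$ lies in a polytope contained in $\ri C$, so $f_J\ge\ell-\delta$ on it for some finite $J$. By convexity,
\[
-\delta\le(1-\delta)(f_J-\ell)(y)+\delta(f-\ell)(x_0),\quad\forall y\in C.
\]
Given $\eps>0$, this yields $f_J\ge\ell-\eps$ on $C$ when $\delta$ is small.\QED

The next lemma is Kakeya's theorem \cite{Kak} with an interval added.

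\begin{lemma}\label{kak}
Let $\rho\ge0$ and let $(c_j)_{j\in N}$ be an absolutely summable family of nonzero real numbers. The set $[0,\rho]+\{\sum_{j\in J}c_j:J\subset N\}$ is an interval if and only if
\[
|c_i|\le\rho+\sum_{j\in N,\ |c_j|<|c_i|}|c_j|,\quad\forall i\in N.
\]
\end{lemma}

\Proof Changing signs translates the set, so we may assume that all $c_j>0$. If the inequality fails for $i$, the set contains $0$ and $c_i$ but misses the numbers strictly between the two sides. Conversely, enumerate the family so that $c_1\ge c_2\ge\cdots$. Starting from $t\in[0,\rho+\sum_jc_j]$, subtract $c_k$ at step $k$ whenever the result is nonnegative. By induction, the remainder after step $k$ lies in $[0,\rho+\sum_{j>k}c_j]$.\QED

We call $Z\subset\R^n$ \textit{negligible} if its $(n-1)$-dimensional Hausdorff measure is zero; for $n=1$ this means that $Z=\emptyset$. The projection of such a set onto a hyperplane is Lebesgue null. Hence, \textit{in every direction, the lines missing $Z$ are dense}.

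\begin{lemma}\label{generic}
Let $g,h_1,h_2,\dots$ be finite convex functions on an open convex set $U\subset\R^n$, with $[g<0]\ne\emptyset$. For each $z\in[g=0]$ outside a negligible set there is $\nu\ne0$ such that, for all $k$, the set $\partial h_k(z)$ lies in a line parallel to $\nu$, and lies in $\R\nu$ if $h_k(z)=0$.
\end{lemma}

\Proof This is trivial for $n=1$. For $n\ge2$, the set $[g=0]$ is the part in $U$ of the boundary of the open convex set $[g<0]$. So it is a countable union of Lipschitz graphs, each parametrized by a map $\Phi$ from an open subset of $\R^{n-1}$ into $U$. Locally Lipschitz functions are differentiable almost everywhere, with null derivative almost everywhere on their zero sets \cite[Section 3.1]{EG}. Thus, for almost every $y$, the maps $\Phi$ and $h_k\circ\Phi$ are differentiable at $y$ for all $k$, and $(h_k\circ\Phi)'(y)=0$ whenever $h_k(\Phi(y))=0$. The image of the remaining points is negligible.

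Let $z=\Phi(y)$ for such a $y$. If $a\in\partial h_k(z)$, then $y$ minimizes $h_k\circ\Phi-\langle a,\Phi\rangle$, so $a\circ\Phi'(y)=(h_k\circ\Phi)'(y)$. As $\Phi'(y)$ has rank $n-1$, it suffices to take $\nu$ normal to its range.\QED

\section{Stable duality: reduction to segments}

Let $x\pm d\in D$. We denote by
\[
\kappa_g(x,d):=g'(x;d)+g'(x;-d)
\]
the jump of the slope of a function $g$ at $x$ along $d$. For $0<\tau\le1$, the quotient $(f_i^+(x+\tau d)-f_i^+(x))/\tau$ lies between $f_i^+(x)-f_i^+(x-d)$ and $f_i^+(x+d)-f_i^+(x)$. Consequently, every subsum of $\sum_if_i^+$ can be differentiated term by term at $x$ in the directions $\pm d$.

Let $I(x,d)$ be the set of those $i\in I$ such that $f_i(x)=0$ and the two-sided derivative
\[
c_i:=\lim_{s\to0}\frac{f_i(x+sd)}{s}
\]
exists and is not zero. For these indices $|c_i|=\kappa_{f_i^+}(x,d)$, so $(c_i)$ is absolutely summable. We gather the other functions in
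\[
h:=\sum_{i\notin I(x,d)}f_i^+,\qquad \rho(x,d):=\kappa_h(x,d)\ge0 .
\]
The \textit{Kakeya condition} at $(x,d)$ is
\begin{equation}\tag{K}
|c_i|\le\rho(x,d)+\sum_{j\in I(x,d),\ |c_j|<|c_i|}|c_j|,\quad\forall i\in I(x,d).
\end{equation}
Observe that $\rho(x,d)=0$ if every $f_i$ has a two-sided derivative at $x$ along $d$.

Now let $B\subset D$ be a polytope, let $x\in\ri B$, and let $x\pm d\in B$. We say that $d$ is \textit{transversal at $x$} (relative to $B$) if $I(x,d)$ contains every $i$ such that $f_i(x)=0$ and $f_i$ takes a negative value on $B$. The family $(f_i)_{i\in I}$ is \textit{transversal} if each polytope in $D$ is contained in a polytope $B\subset D$ having a transversal direction at every point of $\ri B$.

Given $B$, $x$ and $d$ as above, with $d$ transversal or not, let $V$ be the linear subspace parallel to $\aff B$. On $V$ we consider the sublinear functions
\[
p:=f'(x;\cdot),\qquad q:=h'(x;\cdot),\qquad p_i:=f_i'(x;\cdot),\quad i\in I(x,d).
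\]
They satisfy
\begin{equation}\label{tangent}
p=q+\sum_{i\in I(x,d)}p_i^+,\qquad p_i(w+sd)=p_i(w)+sc_i,\quad\forall (w,s)\in V\times\R,
\end{equation}
the second relation because $p_i$ is sublinear and is linear on $\R d$. Since $|p_i(w)|\le p_i^+(w)+p_i^+(-w)$, the family $(p_i(w))$ is absolutely summable.

\begin{lemma}\label{blow}
With this notation, let $w\in V$ and $N_w:=\{j\in I(x,d):p_j(w)=0\}$. Assume that there is no gap on the segments $x+\tau_k[w_k-d,w_k+d]$, for some sequences $\tau_k\downarrow0$ and $w_k\to w$ in $V$. Then
\[
|c_i|\le\kappa_q(w,d)+\sum_{j\in N_w,\ |c_j|<|c_i|}|c_j|,\quad\forall i\in N_w.
\]
\end{lemma}

\Proof We may assume that $d\ne0$. Let $[\alpha,\beta]$ be the subdifferential of $s\mapsto q(w+sd)$ at $0$, so that $\beta-\alpha=\kappa_q(w,d)$. Let $b$ be the sum of the $c_j$ with $p_j(w)>0$. By \eqref{tangent}, the subdifferential of $s\mapsto p(w+sd)$ at $0$ is the interval
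\[
T:=[\alpha,\beta]+b+\Big[-\sum_{j\in N_w}c_j^-,\ \sum_{j\in N_w}c_j^+\Big].
\]

Take $\sigma\in T$ and put $x_k(s):=x+\tau_k(w_k+sd)$ for $|s|\le1$. These points lie in $B$ for large $k$. With $\eps_k:=p(w-w_k)\to0$, one has
\[
f(x_k(s))\ge f(x)+\tau_kp(w_k+sd)\ge f(x)+\tau_k\big(p(w)+\sigma s-\eps_k\big).
\]
By Lemma \ref{basic}$(a)$, the last expression is also a lower bound for $f_{J_k}(x_k(s))$, for some $J_k\subset I$ independent of $s$. Since $f_{J_k}\le h+f_{J_k\cap I(x,d)}$ and $h(x)=f(x)$, we get
\[
p(w)+\sigma s-\eps_k\le\frac{h(x_k(s))-h(x)}{\tau_k}+\sum_{j\in J_k\cap I(x,d)}\frac{f_j(x_k(s))}{\tau_k}.
\]
The functions $h$ and $f_j$ are locally Lipschitz on $\ri B$, so the quotients tend to $q(w+sd)$ and $p_j(w+sd)$, respectively. Fix $\tau>0$ such that all the segments $x+\tau[w_k-d,w_k+d]$ lie in $B$. For $\tau_k\le\tau$, convexity bounds the $j$-th quotient from above by $\tau^{-1}\max_Bf_j^+$. Let $J$ be a cluster point of $(J_k\cap I(x,d))$. By \eqref{summ} and Lemma \ref{fatou},
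\[
p(w)+\sigma s\le q(w+sd)+\sum_{j\in J}\big(p_j(w)+sc_j\big),\quad\forall s\in[-1,1].
\]
By \eqref{tangent}, equality holds at $s=0$, and $J$ contains every $j$ with $p_j(w)>0$ and none with $p_j(w)<0$. Hence
\[
\sigma\in[\alpha,\beta]+b+\sum_{j\in J\cap N_w}c_j .
\]
So the sum of $[\alpha,\beta]$ and the set of subsums of $(c_j)_{j\in N_w}$ is the interval $T-b$. Lemma \ref{kak} concludes the proof.\QED

The next proposition is the core of the paper. Transversality serves to order the functions vanishing at $x$ by the size of their slopes, in a way that is valid simultaneously at all points of $V$. The functions can then be accepted or rejected one at a time.

\begin{proposition}\label{core}
Let $B\subset D$ be a polytope. Assume that each $x\in\ri B$ has a transversal direction $d$ such that {\rm(K)} holds at $(x,d)$. Then there is no gap on $B$.
\end{proposition}

\Proof The case of a single point is trivial. We identify $\aff B$ with $\R^n$, put $U:=\ri B$, and take all subdifferentials in $\R^n$. For each $x\in U$ we fix a direction $d$ as in the statement, together with the corresponding $h$, $p$, $q$, $p_j$ and $c_j$, and we write $N(x):=I(x,d)$. Call $x$ \textit{good} if each $x^*\in\partial f(x)$ satisfies
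\begin{equation}\label{good}
x^*\le q+\sum_{j\in J}p_j\quad\text{on }\R^n,\quad\text{for some }J\subset N(x).
\end{equation}

\textit{Step 1. There is no gap on a polytope $Q\subset U$ consisting of good points.}

Let $\ell\le f$ on $Q$ and let $x$ minimize $f-\ell$ on $Q$. The optimality condition provides $x^*\in\partial f(x)$ such that $f(x)+\langle x^*,\cdot-x\rangle\ge\ell$ on $Q$. Take $J$ as in \eqref{good} and let
\[
P:=\{i\notin N(x):f_i(x)\ge0\}.
\]
If $i\in P$, then either $f_i(x)>0$ or, by transversality, $f_i\ge0$ on $B$. In both cases $f_i^+=f_i$ near $x$. If $i\notin P\cup N(x)$, then $f_i^+=0$ near $x$. Therefore $q=\sum_{i\in P}f_i'(x;\cdot)$. Adding the inequalities $f_i(y)\ge f_i(x)+f_i'(x;y-x)$ for $i\in P\cup J$, we obtain
\[
f_{P\cup J}(y)\ge f(x)+\langle x^*,y-x\rangle\ge\ell(y),\quad\forall y\in Q,
\]
and Lemma \ref{basic}$(a)$ applies.

\textit{Step 2. All points of $U$ outside a negligible set $Z$ are good.}

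Let $C:=\bigcup_{x\in U}N(x)$. Each $f_i$ with $i\in C$ takes both signs on $U$, so $C$ is countable by \eqref{summ}. For each $i\in C$, apply Lemma \ref{generic} to $g=f_i$ and to the functions $f$ and $f_j$, $j\in C$. Let $Z$ be the union of the exceptional sets, and let $x\in U\setminus Z$.

If $N(x)=\emptyset$, then $p=q$ and $x$ is good. Otherwise, there is $\nu\ne0$ such that $\partial f(x)$ lies in a line parallel to $\nu$ and $\partial f_j(x)\subset\R\nu$ for all $j\in N(x)$. Every $a\in\partial f_j(x)$ satisfies $\langle a,d\rangle=c_j\ne0$. So we can normalize $\langle\nu,d\rangle=1$, and then $p_j=c_j\nu$. By \eqref{tangent},
\[
\partial f(x)=\partial h(x)+\Big[-\sum_{j\in N(x)}c_j^-,\ \sum_{j\in N(x)}c_j^+\Big]\nu .
\]
Hence $\partial h(x)$ is parallel to $\nu$, too, and it is a translate of $[0,\rho(x,d)]\nu$. By (K) and Lemma \ref{kak}, each $x^*\in\partial f(x)$ belongs to $\partial h(x)+\sum_{j\in J}c_j\nu$ for some $J\subset N(x)$. This gives \eqref{good}.

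\medskip
From now on $x$ is an arbitrary point of $U$ with $N(x)\ne\emptyset$. We enumerate $N(x)$ as a finite or infinite sequence such that $|c_1|\ge|c_2|\ge\cdots$, and we put
\[
q_k:=q+\sum_{j>k}p_j^+,\qquad\text{so that } q_0=p.
\]

\textit{Step 3. For each $k\ge1$, the function $\psi_k:=q_k+\min\{0,p_k\}$ is convex.}

Let $w\in\R^n$ and $\tau_m\downarrow0$. Since $Z$ is negligible, there are $w_m\to w$ such that the lines $x+\tau_m(w_m+\R d)$ miss $Z$. By Steps 1 and 2, Lemma \ref{blow} applies at $w$. As $|c_j|<|c_k|$ implies $j>k$, it gives
\begin{equation}\label{jump}
\kappa_{q_k}(w,d)=\kappa_q(w,d)+\sum_{j>k,\ p_j(w)=0}|c_j|\ \ge\ |c_k|,\quad\forall w\in[p_k=0].
\end{equation}

The function $p_k$ is negative at $d$ or at $-d$. Apply Lemma \ref{generic} to $g=p_k$ and to the functions $p_k$ and $q_k$, and let $Z_k$ be the exceptional set. At $w\in[p_k=0]\setminus Z_k$ we can again normalize $\langle\nu,d\rangle=1$. Then $\partial p_k(w)=\{c_k\nu\}$, and $\partial q_k(w)$ is a translate of $[0,t]\nu$ with $t=\kappa_{q_k}(w,d)$. By \eqref{jump},
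\begin{equation}\label{alljump}
\kappa_{\psi_k}(w,e)=(t-|c_k|)\,|\langle\nu,e\rangle|\ge0,\quad\forall e\in\R^n .
\end{equation}

Consider a line missing $Z_k$. It meets $[p_k<0]$ in an open interval, possibly empty or unbounded. The function $\psi_k$ equals the convex function $q_k+p_k$ on this interval, and the convex function $q_k$ outside it. By \eqref{alljump}, its slope does not decrease at the endpoints. So $\psi_k$ is convex on that line. Since $\psi_k$ is continuous and such lines are dense in every direction, $\psi_k$ is convex.

\textit{Step 4. The point $x$ is good.}

Let $x^*\in\partial f(x)$. We choose $\lambda_1,\lambda_2,\ldots\in\{0,1\}$ successively, so that
\begin{equation}\label{greedy}
x^*\le q_k+\sum_{j\le k}\lambda_jp_j\quad\text{on }\R^n .
\end{equation}
This holds for $k=0$. Assume that it holds for $k-1$, and put
\[
u:=q_k+\sum_{j<k}\lambda_jp_j-x^*,\qquad v:=u+p_k .
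\]
The assumption reads $\max\{u,v\}\ge0$, so the open sets $[u<0]$ and $[v<0]$ are disjoint. Their union is convex, because
\[
\min\{u,v\}=\psi_k+\sum_{j<k}\lambda_jp_j-x^*
\]
is convex by Step 3. By connectedness, one of the two sets is empty. We take $\lambda_k=0$ if $u\ge0$, and $\lambda_k=1$ otherwise. (This use of connectedness is borrowed from minimax theory; see \cite{Kon}.) Passing to the last index, or to the limit, in \eqref{greedy}, we obtain \eqref{good} with $J=\{j:\lambda_j=1\}$.

Thus every point of $U$ is good. Step 1 and Lemma \ref{basic}$(c)$ complete the proof.\QED

\begin{theorem}[Stable duality is one-dimensional]\label{main}
Consider the following statements:\newline
$(i)$ For every $x^*\in X^*$,
\[
\inf(\RP_{x^*})=\max_{J\subset I}\ \inf_{x\in D}\big(f_J(x)-\langle x^*,x\rangle\big).
\]
$(ii)$ There is no gap on any polytope contained in $D$.\newline
$(iii)$ There is no gap on any segment contained in $D$.\newline
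$(iv)$ Condition {\rm(K)} holds at every $(x,d)$ such that $x\pm d\in D$.\newline
One always has $(i)\Longleftrightarrow(ii)\Longrightarrow(iii)\Longrightarrow(iv)$. If the family is transversal, the four statements are equivalent.
\end{theorem}

\Proof $[(i)\Longrightarrow(ii)]$ Let $\ell\le f$ on a polytope $B\subset D$ and let $\eps>0$. Lemma \ref{sep} gives an affine $m\le f$ with $m\ge\ell-\eps$ on $B$. By $(i)$, $m\le f_J$ on $D$ for some $J\subset I$. By \eqref{summ} and \eqref{trunc}, $f_{J\cap F}\ge\ell-2\eps$ on $B$ for some finite $F$.

$[(ii)\Longrightarrow(i)]$ The inequality $\ge$ is clear, and any $J$ is optimal if $\inf(\RP_{x^*})=-\infty$. Otherwise, let $\ell:=x^*+\inf(\RP_{x^*})$, so that $\ell\le f$. For each polytope $B\subset D$, Lemma \ref{basic}$(a)$ gives $J_B$ with $\ell\le f_{J_B}$ on $B$. These polytopes are directed by inclusion. By Lemma \ref{fatou}, a cluster point $J$ of the net $(J_B)$ satisfies $\ell\le f_J$ on $D$.

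$[(ii)\Longrightarrow(iii)]$ Segments are polytopes.

$[(iii)\Longrightarrow(iv)]$ Apply Lemma \ref{blow} with $B=[x-d,x+d]$ and $w_k=w=0$. Then $N_w=I(x,d)$ and $\kappa_q(0,d)=\rho(x,d)$.

$[(iv)\Longrightarrow(ii)]$ For a transversal family, this follows from Proposition \ref{core} and Lemma \ref{basic}$(b)$.\QED

\begin{remark}\label{one}
By Proposition \ref{core}, it suffices to check {\rm(K)} in one transversal direction at each point. Also, if $f$ is finite, $(i)$ yields the formula
\[
\partial f(x)=\bigcup\{\partial f_J(x):J\subset I,\ f_J(x)=f(x)\},
\]
with neither convex hull nor closure. It is the counterpart, for arbitrary subsets $J$, of \cite[Corollary 4.3]{DGV2}.
\end{remark}

\begin{corollary}[Differentiable families]\label{diff}
Assume that the $f_i$ are finite and G\^ateaux differentiable. Then the family is transversal, $\rho\equiv0$, and the four statements of Theorem \ref{main} are equivalent. If $f$ is finite, they hold if and only if \eqref{tang} is satisfied whenever $f_i(x)=0$ and $\nabla f_i(x)\ne0$.
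\end{corollary}

\Proof Let $B\subset D$ be a polytope and $x\in\ri B$. If $f_i(x)=0$ and $f_i$ takes a negative value on $B$, then $\nabla f_i(x)$ does not vanish on $V$, and $f_i$ takes a positive value on $B$. By \eqref{summ}, there are only countably many such $i$. Any small $d\in V$ outside the kernels of their gradients is transversal.

Let $f$ be finite. Multiplying \eqref{tang} by $|c_i|$ gives (K). Conversely, assume $(iii)$, and let $f_i(x)=0$ and $\nabla f_i(x)\ne0$. Choose $d$ with $c_i=1$. Given $\eps>0$, choose a finite $F\subset I(x,d)$ outside which the $|c_j|$ add up to less than $\eps$. There is $w\in\ker\nabla f_i(x)$ such that $\langle\nabla f_j(x),w\rangle\ne0$ for every $j\in F$ whose gradient is not a multiple of $\nabla f_i(x)$. Apply Lemma \ref{blow} with $B=x+\co\{\pm d,\pm w\}$ and $w_k=w$. As $\rho(x,d)=0$, the function $q$ is affine along $d$, and so $\kappa_q(w,d)=0$. The lemma then shows that the sum in \eqref{tang} is at least $1-\eps$.\QED

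Arbitrary nonsmooth convex functions form a transversal family as soon as they share a tolerance variable.

\begin{example}
Let $g_i:X\to\R$ be continuous and convex, and let $\pi_i>0$ satisfy $\sum_i\pi_i=1$ and $\sum_i\pi_i|g_i|<+\infty$ on $X$. Put
\[
R_\alpha(x):=\inf_{s\in\R}\Big\{\alpha s+\sum_{i}\pi_i(g_i(x)-s)^+\Big\}.
\]
For $0<\alpha<1$, $R_\alpha/\alpha$ is the conditional value-at-risk with tail probability $\alpha$ \cite{RU}. Consider on $X\times\R$ the functions $\pi_i(g_i(x)-s)$, together with the null function. In each prism $B\times[a,b]$ with $a<b$, the direction $(0,\delta)$ is transversal for small $\delta>0$, with $c_i=-\delta\pi_i$ and $\rho=0$. We apply Theorem \ref{main} and Remark \ref{one}, with the functionals $(x^*,-\alpha)$. They show that
\[
\inf_X(R_\alpha-x^*)=\max\Big\{\inf_X\Big(\sum_{j\in J}\pi_jg_j-x^*\Big):J\subset I,\ \sum_{j\in J}\pi_j=\alpha\Big\}
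\]
holds for all $(x^*,\alpha)$ making the left-hand side finite if and only if
\[
\pi_i\le\sum\{\pi_j:g_j(x)=g_i(x),\ \pi_j<\pi_i\},\quad\forall (i,x)\in I\times X.
\]
\end{example}

\section{Convexity of the qualifying set}

We now return to $(\RD_{x^*})$, which uses finite sums only and has no access to the set $D$. We identify $(x^*,r)\in X^*\times\R$ with the affine function $x^*-r$. Then $\epi g^*$ is the set of affine minorants of $g$, and the topology is that of pointwise convergence.

\begin{lemma}\label{closure}
The following statements are equivalent:\newline
$(a)$ $\overline\A$ is convex.\newline
$(b)$ $\inf(\RP_{x^*})=\limsup_{y^*\to x^*}\sup(\RD_{y^*})$ for every $x^*\in X^*$, the value $y^*=x^*$ being allowed.\newline
$(c)$ There is no gap on any polytope meeting $D$.
\end{lemma}

\Proof $[(a)\Longleftrightarrow(b)]$ Let $\varphi(x^*):=-\sup(\RD_{x^*})$. The set $\A$ lies between the strict epigraph and the epigraph of $\varphi$, so $\overline\A$ is the epigraph of the closed hull of $\varphi$. Moreover, $\varphi^*=f$ is proper, so $\overline{\co}\,\A=\epi f^*$. Thus both statements mean that $\overline\A=\epi f^*$.

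$[(a)\Longrightarrow(c)]$ Let $\ell\le f$ on a polytope $B$ meeting $D$. Take an affine $m\le f$ with $m\ge\ell-\eps$ on $B$. Some $m'\in\A$ is within $\eps$ of $m$ at the vertices of $B$, and $m'\le f_J$ for some finite $J$. Then $f_J\ge\ell-2\eps$ on $B$.

$[(c)\Longrightarrow(a)]$ Let $L:=\{0\}\times\R_+$ be the set of nonpositive constants. We first show that each affine $\ell\le f$ belongs to the closed set $\overline\A\cup L$. This set is stable under subtraction of positive constants, so we may assume that $\inf(f-\ell)=0$.

Let $E\subset X$ be finite and nonempty, and let $\eps>0$. Pick $x_0$ with $f(x_0)\le\ell(x_0)+\eps$, and put $B:=\co(E\cup(2x_0-E))$. By $(c)$ and Lemma \ref{sep}, there are a finite $J$ and an affine $m\le f_J$ with $m\ge\ell-2\eps$ on $B$. Since $m(x_0)\le\ell(x_0)+\eps$ and $B$ is symmetric about $x_0$, we also have $m\le\ell+4\eps$ on $B$. If $J=\emptyset$, then $m\in L$. Otherwise $m\in\overline\A$, because $\epi f_J^*$ is the closure of $\sum_{j\in J}\epi f_j^*$. Hence $\epi f^*\subset\overline\A\cup L$.

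It remains to see that $L\subset\overline\A$. We have $L\subset\epi f^*$. If $\dom f^*\ne\{0\}$, each point of $L$ is a limit of points of $\epi f^*\setminus L$. If $\dom f^*=\{0\}$, then $f$ is constant. The $f_i$, being bounded above, are then constants with nonnegative supremum, and again $L\subset\overline\A$.\QED

In particular, (K) is necessary for the convexity of $\overline\A$, whatever the family. For the converse we have to deal with the points outside $D$. We say that the family has \textit{vanishing residuals} if the $f_i$ are finite and
\[
\{i\in I:f_i(x)>\eta\}\ \text{ is finite},\quad\forall x\in X,\ \forall\eta>0 .
\]
This holds if $\sum_i(f_i^+)^r$ is finite on $X$ for some $r>0$. The set $D$ may still have empty interior.

\begin{theorem}[Convexity of $\overline\A$]\label{conv}
Assume that the family has vanishing residuals. Then $\overline\A$ is convex if and only if there is no gap on any polytope contained in $D$. If the family is also transversal, the three statements of Lemma \ref{closure} and the four statements of Theorem \ref{main} are all equivalent.
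\end{theorem}

\Proof We only have to deduce $(c)$ of Lemma \ref{closure} from $(ii)$ of Theorem \ref{main}. Let $B$ be a polytope of dimension $n$ meeting $D$, let $\ell\le f$ on $B$, and let $\eps>0$. Apply Lemma \ref{basic}$(c)$ and Lemma \ref{sep} to $C:=\overline{B\cap D}$. They give a finite $J$ and an affine $m\le f_J$ such that
\[
\ell_0:=\ell-m-2\eps\le0\quad\text{on }B\cap D .
\]

The set $I':=\{i\notin J:\max_Bf_i\le\eps/(n+1)\}$ has finite complement in $I$. Hence $\sum_{i\in I'}f_i^+=+\infty$ on $B\setminus D$, and this sum majorizes $\ell_0$ on all of $B$. By compactness, there is a finite $F\subset I'$ such that $g:=\sum_{i\in F}f_i^+>\ell_0-\eps$ on $B$.

Let $z$ minimize $g-\ell_0$ on $B$. We write the optimality condition in $\aff B$, using the subdifferential rules for sums and maxima. It provides $\lambda_i\in[0,1]$ with $\lambda_if_i(z)=f_i^+(z)$, and affine minorants $m_i$ of $f_i$ on $\aff B$ that are exact at $z$, such that
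\[
\sum_{i\in F}\lambda_im_i\ge\ell_0-\eps\quad\text{on }B .
\]

We now round the $\lambda_i$ as in the Shapley--Folkman lemma \cite{Sta}. The set
\[
\Big\{\mu\in[0,1]^F:\sum_{i\in F}\mu_im_i=\sum_{i\in F}\lambda_im_i\ \text{ on }\aff B\Big\}
\]
is cut from the cube by $n+1$ linear equations. So it has an extreme point $\mu$, and at most $n+1$ coordinates of $\mu$ lie in $]0,1[$. Each of the corresponding terms $\mu_im_i$ is at most $\eps/(n+1)$ on $B$. For $J':=\{i\in F:\mu_i=1\}$ we get $f_{J'}\ge\ell_0-2\eps$ on $B$. As $J\cap J'=\emptyset$, it follows that $f_{J\cup J'}\ge\ell-4\eps$ on $B$.\QED

\begin{remark}
The assumption on the residuals cannot be omitted. For $f_i(x)=(-1)^ix$ on $\R$, $i\in\mathbb N$, one has $D=\{0\}$, so {\rm(K)} holds trivially, whereas $\A=\mathbb Z\times\R_+$.
\end{remark}

\section{Subaffine families and the role of transversality}

In this section $f_i=\sigma_{A_i}-t_i$, with $t_i\in\R$ and $A_i\subset X^*$ nonempty, $w^*$-closed and convex. Propositions 5.2--5.4 of \cite{DGV2} assume that $0\in A_i$ and $t_i\le0$ for all $i$. The next result allows arbitrary sets and constants of either sign.

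\begin{proposition}[Stable duality for subaffine functions]\label{sub}
Assume that $\sum_it_i^-<+\infty$ and that $0\in A_i$ whenever $t_i=0$. Then the family is transversal. The statements of Theorem \ref{main} hold if and only if
\[
|t_i|\le\sum\{|t_j|:\sigma_{A_j}(x)=t_j,\ |t_j|<|t_i|\}
\]
whenever $\sigma_{A_i}(x)=t_i$ and $sx\in D$ for some $s>1$.
\end{proposition}

\Proof The first assumption says that $0\in D$. Let $sx\in D$ for some $s>1$, and let $d:=\delta x$ with $\delta>0$ small. Then $x\pm d\in D$ and
\[
f_j(x+rd)=f_j(x)+r\delta\sigma_{A_j}(x),\quad\forall r\in[-1,1].
\]
Thus $\rho(x,d)=0$, $I(x,d)=\{j:\sigma_{A_j}(x)=t_j\ne0\}$ and $c_j=\delta t_j$. So the stated inequality is (K) at $(x,d)$.

Each polytope in $D$ lies in a polytope $B\subset D$ containing $0$. For $x\in\ri B$ and small $\delta$ one has $x\pm\delta x\in B$. The direction $\delta x$ is transversal, since the functions with $t_j=0$ are nonnegative. We conclude with Theorem \ref{main} and Remark \ref{one}.\QED

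If $t_i=0$ and $0\notin A_i$ for several indices, the reduction to lower dimensions can fail completely.

\begin{proposition}[Transversality cannot be omitted]\label{counter}
For each $n\ge2$ there is an inconsistent system of $n+1$ finite polyhedral subaffine functions on $\R^n$ such that there is no gap on any polytope of dimension less than $n$, while $\overline\A$ is not convex.
\end{proposition}

\Proof Write $s(y):=y_1+\dots+y_n$, $\Delta_r:=\{y\in\R^n_+:s(y)\le r\}$ and $\gamma:=1+\frac1n+\frac1{n^2}<2$. Take $A_{n+1}:=\Delta_1$, $t_{n+1}:=-1$, and
\[
A_i:=\{y\in\Delta_4:s(y)+y_i\ge\gamma\},\quad t_i:=0,\qquad i=1,\dots,n.
\]
Then $f_{n+1}\ge1$ and $f_i^+=\sigma_{\Delta_4}$ for $i\le n$. So $f=1+\sigma_\Delta$, where $\Delta:=\Delta_{4n+1}$. Put
\[
S:=\Delta_1+\sum_{i=1}^n(\{0\}\cup A_i),\qquad O:=\{y\in\R^n:s(y)>1,\ s(y)+y_i<\gamma\ \ \forall i\}.
\]
The open set $O$ contains $(r/n,\dots,r/n)$ for $r$ slightly greater than $1$. Each $y\in O$ satisfies $y_i<\gamma-1$ for all $i$, and hence $y_i>1-(n-1)(\gamma-1)=1/n^2$ for all $i$. Thus $O$ lies in the interior of $\Delta_2$.

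We claim that $S=\Delta\setminus O$. A point of $S$ either lies in $\Delta_1$ or dominates a point of some $A_i$, $i\le n$, coordinatewise. So it is not in $O$. Conversely, each point of $\Delta_2\setminus O$ lies in $\Delta_1$ or in some $A_i$. Moreover, each $A_i$ with $i\le n$ contains $\{y\in\R^n_+:2\le s(y)\le4\}$. Adding points of one ray, we see that $S$ contains every $y\in\Delta$ with $s(y)\ge2$. This proves the claim.

As $0\in A_{n+1}$, we have $\A\subset S\times\R$. So $\overline\A$ misses $O\times\R$, although $O\subset\Delta=\dom f^*$. Hence $\overline\A$ is not convex.

Now let $B$ be a polytope contained in a hyperplane $\{x:\langle u,x\rangle=\beta\}$, with $u\ne0$ and $\beta\ge0$, and let $\ell\le f$ on $B$. The optimality condition for $f-\ell$ on $B$ gives $y\in\Delta$ with $1+\langle y,\cdot\rangle\ge\ell$ on $B$. Choose $r\ge0$ such that $y':=y+ru$ lies on the boundary of $\Delta$. Then $y'\in S$, so $1+\langle y',\cdot\rangle\le f_J$ for some $J$. Since $\langle y',\cdot\rangle=\langle y,\cdot\rangle+r\beta$ on $B$, we get $\ell\le f_J$ on $B$.\QED

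For this family, statements $(iii)$ and $(iv)$ of Theorem \ref{main} hold, while $(i)$ and $(ii)$ fail.

\section{Inconsistent convex inequality systems}

In this section the system
\[
(\mathrm S)\qquad\{f_i(x)\le0,\ i\in I\}
\]
is inconsistent. Then $f(x)$ is the total infeasibility of $x$, and the solutions of $(\RP_0)$ are the best $\ell_1$ approximate solutions of $(\mathrm S)$. For strictly convex constraints, the upper limit in Lemma \ref{closure}$(b)$ can be removed.

\begin{proposition}[Zero duality gap]\label{zero}
Let $X=\R^n$, and assume that the $f_i$ are differentiable and strictly convex, with vanishing residuals. The following statements are equivalent:\newline
$(i)$ $\min(\RP_{x^*})=\sup(\RD_{x^*})$ for every $x^*$ such that $(\RP_{x^*})$ has an optimal solution.\newline
$(ii)$ Condition {\rm(K)} holds at every $(x,d)$ such that $x\pm d\in D$.
\end{proposition}

\Proof $[(i)\Longrightarrow(ii)]$ The problem $(\RP_{x^*})$ has an optimal solution for each $x^*\in\ri\dom f^*$. So $\overline\A$ contains the part of $\epi f^*$ above $\ri\dom f^*$, which is dense in $\epi f^*$. Thus $\overline\A=\epi f^*$, and (K) follows from Lemma \ref{closure} and Theorem \ref{main}.

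$[(ii)\Longrightarrow(i)]$ Let $x$ solve $(\RP_{x^*})$. Put $\ell:=f(x)+\langle x^*,\cdot-x\rangle$ and $B:=x+[-1,1]^n$, and choose $i$ with $f_i(x)>0$. By strict convexity and compactness, there is $\delta>0$ such that
\[
f_i(x)+f_i(y)-2f_i\big(\tfrac{x+y}2\big)\ge\delta\quad\text{for all $y$ on the boundary of }B.
\]
Let $0<\eps<\min\{f_i(x),\delta/2\}$. By Corollary \ref{diff} and Theorem \ref{conv}, there is a finite $J$ such that $g:=f_J-\ell\ge-\eps$ on $B$. We have $i\in J$, since otherwise $g(x)\le-f_i(x)$. As $g(x)\le0$, every boundary point $y$ of $B$ satisfies
\[
g(y)\ge\delta+2g\big(\tfrac{x+y}2\big)-g(x)\ge\delta-2\eps>0 .
\]
By convexity, $g\ge0$ outside $B$. Hence $-f_J^*(x^*)\ge\min(\RP_{x^*})-\eps$. The $f_j$ being finite, $f_J^*$ is the infimal convolution of the $f_j^*$, $j\in J$ \cite[Theorem 16.4]{Roc}. So $\sup(\RD_{x^*})\ge\min(\RP_{x^*})-\eps$, and weak duality gives $(i)$.\QED

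Dual attainment for all perturbations is much more restrictive. The next result, whose proof does not use inconsistency, is a partial converse of \cite[Example 2.1]{DGV2}.

\begin{proposition}[Stable strong duality excludes sign changes]\label{rigid}
Let $X$ be a Banach space, and assume that the $f_i$ are finite and G\^ateaux differentiable. If $\A$ is $w^*$-closed and convex, then each $f_i$ is either nonnegative on $D$ or nonpositive on $D$.
\end{proposition}

\Proof Here $\A=\epi f^*$ and (K) holds. If $\partial f(y)\ne\emptyset$, some affine minorant of $f$ that is exact at $y$ belongs to $\A$. Then $f_J(y)=f(y)$ for a finite $J$, so only finitely many $f_j$ are positive at $y$. Such points $y$ are dense in $D$ by the Br\o ndsted--Rockafellar theorem \cite{BR}.

Suppose that $f_i$ takes both signs on $D$. As $f_i$ is continuous, two such points $y,z$ satisfy $f_i(y)<0<f_i(z)$. Take $x\in\,]y,z[$ with $f_i(x)=0$, and let $d$ be a small positive multiple of $z-y$. Then $i\in I(x,d)$. Each $f_j$ with $j\in I(x,d)$ is positive at $y$ or at $z$, so $I(x,d)$ is finite. Since $\rho(x,d)=0$, an index with the least $|c_j|$ violates (K).\QED

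\begin{example}
Let $0<\theta<1$, and consider on $\R^n$ the system formed by $\|x\|^2+1\le0$ and
\[
\theta^kk\big(e^{(\|x\|^2-1)/k}-1\big)\le0,\qquad k=1,2,\dots
\]
Its robust sum is finite and grows at least quadratically, so $(\RP_{x^*})$ always has an optimal solution. The $k$-th function vanishes exactly on the unit sphere, where its gradient is $2\theta^kx$. Thus \eqref{tang} reads $\theta/(1-\theta)\ge1$. By Corollary \ref{diff} and Proposition \ref{zero}, the duality gap is zero for all $x^*$ if and only if $\theta\ge1/2$. By Proposition \ref{rigid}, stable strong duality fails for every $\theta$.
\end{example}

\begin{example}
Let $f_i=\langle a_i,\cdot\rangle-b_i$ on $\R^n$, with vanishing residuals but with no summability assumption on the $a_i$. Then $\overline\A$ is convex if and only if each $f_i$ taking both signs on $D$ satisfies
\[
\sum\{|\theta_j|:f_j=\theta_jf_i\text{ on }D,\ |\theta_j|<1\}\ge1 .
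\]
By Theorem \ref{conv}, we have to compare this inequality with {\rm(K)}. It clearly implies {\rm(K)}. Conversely, only countably many $f_j$ take both signs on $D$, by \eqref{summ}. So there is $x\in[f_i=0]\cap\ri D$ at which, among them, only the multiples of $f_i$ on $D$ vanish. At this point, and for any $d$ with $x\pm d\in D$ and $\langle a_i,d\rangle\ne0$, condition {\rm(K)} gives the stated inequality. Finally, by Proposition \ref{rigid}, the set $\A$ itself can be closed and convex only if $f$ is affine on $D$.
\end{example}

\end{document}
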